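\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}_{\mu,L}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\title{How many past directions does the multiobjective memory gradient method need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiobjective memory gradient method adds a combination of its last $N$ search directions to the steepest common descent direction. We determine how much this can gain when the parameters are constant and the objectives are smooth and strongly convex with condition number $\kappa$. For any number of objectives, the best worst-case number of iterations per digit near a regular Pareto point has order $\kappa$ for $N=1$, $\kappa^{3/5}$ for $N=2$, and $\kappa^{1/2}$ for $N\geq3$. If the past directions are averaged with fixed weights $w_j$, where $w_1>0$, the order is $\kappa^{1/2}$ when $\sum_j(j-1)^2w_j\geq1$ and $\kappa$ otherwise. Thus equal weights accelerate exactly when $N\geq3$. For a single objective our convergence estimates are global. In particular, the heavy-ball method, which is known not to accelerate, does so once $x^k-x^{k-1}$ is replaced by $(x^k-x^{k-3})/3$.
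\end{abstract}

\section{Introduction}

When several criteria $F_1,\dots,F_m$ have to be made small at once, one usually settles for a Pareto optimal point. Descent methods look for such a point without fixing weights for the criteria in advance. The basic one, due to Fliege and Svaiter \cite{FS}, moves along the steepest common descent direction $v(x^k)$. The conjugate gradient methods of Lucambio P\'erez and Prudente \cite{LP} add a multiple of the previous direction.

Chen, Yang and Zhao \cite{CYZ} proposed to keep $N$ previous directions. Their memory gradient method reads
\begin{equation}\label{mmg}
x^{k+1}=x^k+\alpha_kd^k,\qquad d^k=\gamma_kv(x^k)+\sum_{j=1}^{\min\{k,N\}}\beta_{kj}d^{k-j}.
\end{equation}
Following Narushima and Yabe \cite{NY}, they average the past directions with safeguarded coefficients and prove global convergence. Nonmonotone variants are studied in \cite{PZY}. In the experiments of \cite{CYZ} the performance depends on $N$, and $N=3$ and $N=5$ behave robustly. The rate estimates there do not improve with $N$, and the choice of $N$ is left open. The accelerated multiobjective methods of \cite{SP,CTY} do not settle it, since they solve a different subproblem at an extrapolated point. We therefore ask: how does the best rate attainable by \eqref{mmg} depend on $N$?

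For one objective and constant parameters, \eqref{mmg} is a multistep method in the sense of Polyak \cite{Pol}, and $N=1$ is his heavy-ball method. On quadratics with condition number $\kappa$, that method needs $O(\sqrt\kappa)$ iterations per digit. Lessard, Recht and Packard \cite{LRP} found a smooth strongly convex function on which it cycles. Goujaud, Taylor and Dieuleveut \cite{GTD} then proved that no constant tuning improves on the order $\kappa$ of gradient descent. Their theorem is the closest result to ours. The known remedies use a difference of gradients or, equivalently, an extrapolated point \cite{Nes,KF,WC}. Several inertial terms were considered in \cite{LFP}, but we know of no global accelerated bound for them. With exact searches, classical conjugate gradient methods can be as slow as steepest descent \cite{DFST}, and their plane-search form is not uniformly accelerated \cite{KDG}.

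In this paper we answer the question for constant parameters and any number of objectives. Near a regular Pareto point, the optimal worst-case number of iterations per digit has order
\[
\kappa\quad(N=1),\qquad\quad \kappa^{3/5}\quad(N=2),\qquad\quad \kappa^{1/2}\quad(N\geq3).
\]
The first entry is a local form of the theorem of \cite{GTD}. The other two appear to be new even for $m=1$, where our convergence estimates hold from every starting point. We also characterize the fixed averaging weights that allow acceleration. Equal weights do so if and only if $N\geq3$. For instance,
\begin{equation}\label{hb3}
x^{k+1}=x^k-h\nabla f(x^k)+\frac{\beta}{3}\,(x^k-x^{k-3})
\end{equation}
has the optimal order on all smooth strongly convex functions for suitable $h$ and $\beta$. For $m=1$, the same proof gives an accelerated monotone method with exact line search.

Our convergence proofs use an auxiliary sequence of Nesterov's type \cite{Nes} and a frequency condition in the spirit of \cite{ZF,LRP}. The idea that one proof can serve both a fixed stepsize and a line search comes from Drori and Taylor \cite{DT}. Our obstructions use the roots-of-unity cycles of \cite{GTD}. We add a construction that reaches such a cycle with empty initial memory and from points arbitrarily close to the solution.

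Section 2 collects the tools, and Section 3 describes the methods. Section 4 proves the convergence estimates. Section 5 shows that they are sharp and ends with the main result, Theorem \ref{main}. Section 6 concludes.

\section{Preliminaries}

Fix $0<\mu<L$ with $\kappa=L/\mu\geq2$. Let $\F$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on a Euclidean space of any finite dimension. No second derivatives are assumed. Every $f\in\F$ satisfies (see \cite{Nes})
\begin{equation}\label{breg}
f(x)-f(y)-\langle\nabla f(y),x-y\rangle\geq\max\Big\{\frac\mu2\|x-y\|^2,\ \frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\Big\}.
\end{equation}
In proofs about a single function we translate so that its minimizer and its minimum $f^*$ are zero. Then
\begin{equation}\label{basic}
\mu\|x\|^2\leq2f(x),\qquad\|\nabla f(x)\|^2\leq2Lf(x),\qquad\langle\nabla f(x),x\rangle\geq f(x)+\frac\mu2\|x\|^2 .
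\end{equation}

For triples $a=(x,g,f)$ and $a'=(x',g',f')$ in $\R^n\times\R^n\times\R$, put
\[
I(a,a')=f-f'-\langle g',x-x'\rangle-\frac\mu2\|x-x'\|^2-\frac{\|g-g'-\mu(x-x')\|^2}{2(L-\mu)}.
\]

\begin{proposition}[\cite{THG}]\label{interp}
Suppose that $I(a,a')\geq0$ for all $a,a'$ in a countable family of triples. Then some function in $\F$ has gradient $g$ and value $f$ at $x$ for every $(x,g,f)$ in the family.
\end{proposition}

The result is stated in \cite{THG} for finite families. The countable case follows by applying the Arzel\`a--Ascoli theorem to the gradients of interpolants of increasing finite subfamilies.

We also need von Neumann's inequality. Let $\mathbb D$ be the closed unit disc.

\begin{proposition}[\cite{SF}]\label{vn}
Let $S$ be an operator of norm at most one on a Euclidean space, and let $\phi$ be a real rational function without poles in $\mathbb D$. Then $\|\phi(S)\|\leq\max_{\mathbb D}|\phi|$. If $\re\phi\geq0$ on $\mathbb D$, then $\langle u,\phi(S)u\rangle\geq0$ for all $u$.
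\end{proposition}

We consider the problem
\[
\min_{x\in\R^n}\ (F_1(x),\dots,F_m(x))^\top,\qquad F_1,\dots,F_m\in\F .
\]
Let $\varLambda^m$ be the unit simplex, and put $F_\lambda=\sum_i\lambda_iF_i$ for $\lambda\in\varLambda^m$. The vector $-v(x)$ is the element of least norm in $\{\nabla F_\lambda(x):\lambda\in\varLambda^m\}$. By strong convexity, $x$ is Pareto optimal if and only if $v(x)=0$.

A Pareto optimal point $\bar x$ is called \emph{regular} if the gradients $\nabla F_i(\bar x)$ are affinely independent and $\nabla F_\lambda(\bar x)=0$ for some $\lambda\in\varLambda^m$ with positive entries. For $m=1$ we write $f=F_1$. Then $v=-\nabla f$, and the minimizer is regular.

\begin{proposition}\label{proj}
Let $\bar x$ be regular, and let $\Pi(x)$ be the orthogonal projector onto the orthogonal complement of the vectors $\nabla F_i(x)-\nabla F_1(x)$, $2\leq i\leq m$. On some ball around $\bar x$, the maps $\Pi$ and $v$ are Lipschitz, and $v(x)=-\Pi(x)\nabla F_\lambda(x)$ for every $\lambda\in\varLambda^m$.
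\end{proposition}

\begin{proof}
The gradient differences are Lipschitz and remain linearly independent near $\bar x$, so $\Pi$ is Lipschitz there. For every $\lambda$, the vector $\Pi(x)\nabla F_\lambda(x)$ is the element of least norm in the affine hull of the gradients. Its barycentric coordinates are continuous in $x$ and positive at $\bar x$. Hence it lies in their convex hull for $x$ near $\bar x$.
\end{proof}

\section{Memory gradient methods with fixed weights}

We call \eqref{mmg} \emph{stationary} if $\alpha_k=\alpha>0$, $\gamma_k=\gamma>0$ and $\beta_{kj}=\beta_j\in\R$ do not depend on $k$. They may depend on $\mu$ and $L$. With $h=\alpha\gamma$ and $s^k=x^{k+1}-x^k$, the iteration becomes
\begin{equation}\label{stat}
s^k=hv(x^k)+\sum_{j=1}^N\beta_js^{k-j},\qquad s^{-1}=\dots=s^{-N}=0 .
\end{equation}

We say that \eqref{stat} \emph{has factor} $\varrho\in(0,1)$ \emph{for $m$ objectives} if the following holds for all $F_1,\dots,F_m\in\F$. Each regular Pareto point has a neighborhood from which the iterates converge to a Pareto optimal point $x^\infty$, with
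\[
\limsup_{k\to\infty}\|x^k-x^\infty\|^{1/k}\leq\varrho .
\]
A factor $1-\delta$ corresponds to $O(1/\delta)$ iterations per digit.

To establish such factors we use a stronger scalar property. We call \eqref{stat} \emph{$\varrho$-stable} if the following two conditions hold.
\begin{description}
\item[(U1)] All roots of $z^N-\sum_j\beta_jz^{N-j}$ have modulus less than $\varrho$.
\item[(U2)] There is $C$ such that, for $m=1$, every $f\in\F$ and arbitrary $x^0,s^{-1},\dots,s^{-N}$, we have $r_k\leq C\varrho^kr_0$. Here
\begin{equation}\label{rk}
r_k=\|v(x^k)\|+\sum_{j=1}^N\|s^{k-j}\| .
\end{equation}
\end{description}
For example, the choice $h=1/L$, $\beta_j=0$ is $(1-1/\kappa)$-stable.

The next algorithm is an instance of \eqref{mmg}. It averages the parts of the last $N$ directions that were not traversed.

\medskip
\noindent\textbf{Averaged memory gradient (AMG) algorithm.}
\begin{description}
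\item[Step 0] Choose $x^0$, $w\in\varLambda^N$, $\gamma>0$ and $\beta\in(0,1)$. Put $d^{-1}=\dots=d^{-N}=0$ and $k=0$.
\item[Step 1] Set $d^k=\gamma v(x^k)+\beta\sum_{j=1}^Nw_j(1-\alpha_{k-j})d^{k-j}$.
\item[Step 2] Choose $\alpha_k\in[0,1]$, set $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ and return to Step 1.
\end{description}
We consider two stepsize strategies. The \emph{constant stepsize} is $\alpha_k=\bar\alpha$, which gives \eqref{stat} with $h=\bar\alpha\gamma$ and $\beta_j=\beta(1-\bar\alpha)w_j$. The \emph{exact stepsize}, used only for $m=1$, minimizes $f(x^k+\alpha d^k)$ over $\alpha\in[0,1]$.

\begin{remark}
We do not impose the safeguards of \cite{CYZ}, so $d^k$ need not be a descent direction. Some change is needed for acceleration. On $f(x)=\mu x^2/2$, for example, the stepsize-II strategy of \cite{CYZ} gives $x^{k+1}=(1-\frac1{2\kappa})x^k$ for every $N$.
\end{remark}

The relevant condition on the weights is
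\begin{equation}\label{moment}
w_1>0,\qquad\sum_{j=1}^N(j-1)^2w_j\geq1 .
\end{equation}
For equal weights the sum is $(N-1)(2N-1)/6$, which equals $0$, $1/2$ and $5/3$ for $N=1,2,3$.

To use \eqref{moment}, take $\theta\in[1/2,1]$ and define
\begin{equation}\label{beta}
\beta=\Big(\sum_jw_j\theta^{-j}\Big)^{-1},\qquad p_j=\beta w_j\theta^{-j},
\end{equation}
so that $p\in\varLambda^N$. Put
\[
P(\zeta)=\frac{1-\sum_jp_j\zeta^j}{1-\zeta}=\sum_jp_j(1+\zeta+\dots+\zeta^{j-1}),\qquad
R(\zeta)=\frac{\zeta\,(P(1)-P(\zeta))}{(1-\zeta)P(\zeta)},
\]
and define $Q$ by $R(\zeta)=R(1)\zeta+(1-\zeta)Q(\zeta)\zeta$.

\begin{lemma}\label{filter}
Assume \eqref{moment}. Then $R$ and $Q$ have no poles in $\mathbb D$, and $1/2\leq R(1)\leq N/2$. There is $K\geq N$, depending only on $w$, such that for all $\theta\in[1/2,1]$ and $\zeta\in\mathbb D$,
\begin{equation}\label{freq}
\tfrac12-\re R(\zeta)\leq K\re(1-\zeta),\qquad|Q(\zeta)|\leq K .
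\end{equation}
\end{lemma}

\begin{proof}
Since $p_1>0$, the only solution of $\sum_jp_j\zeta^j=1$ in $\mathbb D$ is $\zeta=1$. Also $P(1)=\sum_jjp_j\geq1$. By compactness, $|P|$ is bounded away from zero on $\mathbb D$, uniformly in $\theta$. Both $PR$ and $PQ$ are polynomials whose coefficients are continuous in $\theta$. So $Q$, $R$ and the first two derivatives of $R$ are uniformly bounded on $\mathbb D$.

Next,
\[
R(1)=\frac{P'(1)}{P(1)}=\frac{\sum_jj(j-1)p_j}{2P(1)}=\frac12+\frac{\sum_j(j-1)^2p_j-1}{2P(1)},
\]
and in particular $R(1)\leq N/2$. Both $(j-1)^2$ and $\theta^{-j}$ are nondecreasing in $j$, so Chebyshev's sum inequality gives $\sum_j(j-1)^2p_j\geq\sum_j(j-1)^2w_j\geq1$. Hence $R(1)\geq1/2$.

The function $\omega\mapsto\re R(e^{\ii\omega})$ is even and has a uniformly bounded second derivative. It is therefore at least $R(1)-K(1-\cos\omega)$ on $[-\pi,\pi]$ for a suitable $K$. This proves the first inequality in \eqref{freq} on the unit circle, and the maximum principle extends it to $\mathbb D$.
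\end{proof}

\section{Convergence analysis}

We first prove two global estimates for a single objective, and then pass to several objectives. We write $g^k=\nabla f(x^k)$ and $f_k=f(x^k)-f^*$.

\begin{theorem}\label{acc}
Let $m=1$ and $f\in\F$, and assume \eqref{moment}. With $K$ from Lemma \ref{filter}, set
\[
c=\frac1{4K},\qquad\gamma=\frac c{\sqrt{\mu L}},\qquad\theta=1-\frac c{\sqrt\kappa},\qquad\delta=\frac{c^2}{2\sqrt\kappa},
\]
and take $\beta$ from \eqref{beta}. Let $\bar\alpha\in(0,1)$ be the fixed point of the affine function
\[
\varphi(\alpha)=2\delta\theta\big(P(1)(1-\alpha)+R(1)\alpha\big).
\]
Then the AMG algorithm with either stepsize satisfies
\[
f_k\leq2(1+\delta)^{-k}f_0\qquad\text{for all }k\text{ and all }x^0.
\]
With the constant stepsize it is $(1+\delta)^{-1/2}$-stable.
\end{theorem}

\begin{proof}
The fixed point exists because $\varphi(0)>0$ and $\varphi(1)<1$. Put
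\[
b^k=-\gamma g^k,\qquad s^k=\alpha_kd^k,\qquad y^k=(1-\alpha_k)d^k,\qquad A_k=(1+\delta)^k .
\]
Fix $T\geq1$. On sequences indexed by $0,\dots,T$ we use the inner product $(u,u')=\sum_kA_k\langle u^k,u'^k\rangle$ and its norm $\|\cdot\|_A$. Terms with negative index are zero. The operator $(Su)^k=\theta u^{k-1}$ has norm at most one, since $\theta(1+\delta)\leq1$.

\emph{Step 1: an auxiliary sequence.} The recursion for $d^k$ says that $(I-S)P(S)y=b-s$. Thus $u=P(S)y$ satisfies
\begin{equation}\label{uid}
(I-S)u=b-s,\qquad Su=P(1)Sy-R(S)(b-s).
\end{equation}
Let $z^k=x^{k+1}+u^k$, so that $z^{-1}=x^0$. By \eqref{uid},
\[
z^k=(x^k+\theta u^{k-1})+b^k,\qquad x^k+\theta u^{k-1}=\theta z^{k-1}+(1-\theta)x^k .
\]
Expand $\|z^k\|^2$, and use the convexity of $\|\cdot\|^2$, the last inequality in \eqref{basic}, and $1-\theta=\gamma\mu$. We obtain
\begin{equation}\label{zineq}
\tfrac12\|z^k\|^2\leq\tfrac\theta2\|z^{k-1}\|^2-\gamma f_k+\langle b^k,(Su)^k\rangle+\tfrac12\|b^k\|^2 .
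\end{equation}
Multiply by $c\mu A_k$ and sum. Since $c\mu\gamma=2\delta$, $\theta A_{k+1}\leq A_k$ and $\mu\|x^0\|^2\leq2f_0$, this gives
\begin{equation}\label{sum1}
2\delta\Sigma\leq cf_0+c\mu\big[(b,Su)+\tfrac12(b,b)\big],\qquad\text{where }\Sigma=\sum_{k=0}^TA_kf_k .
\end{equation}

\emph{Step 2: the effect of averaging.} Let $D=(b,(I-S)b)$. Proposition \ref{vn} and \eqref{freq} give
\[
\tfrac12(b,b)-(b,R(S)b)\leq KD .
\]
Since the adjoint $S^*$ also has norm at most one, $\|(I-S^*)b\|_A^2\leq2D$. Therefore
\[
(b,R(S)s)-R(1)(b,Ss)=\big((I-S^*)b,Q(S)Ss\big)\leq K\sqrt{2D}\,\|Ss\|_A\leq KD+\tfrac K2\|Ss\|_A^2 .
\]
Together with \eqref{uid}, these inequalities yield
\begin{equation}\label{sum2}
(b,Su)+\tfrac12(b,b)\leq2KD+\tfrac K2\|Ss\|_A^2+\big(b,S(P(1)y+R(1)s)\big).
\end{equation}

\emph{Step 3: the three terms in \eqref{sum2}.} For $k\geq1$ put
\[
\xi_k=-\langle g^k,d^{k-1}\rangle,\qquad\Delta_k=f_{k-1}-f_k-\alpha_{k-1}\xi_k,\qquad\Gamma=\sum_{k=1}^TA_k\Delta_k .
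\]
By \eqref{breg} and \eqref{basic},
\[
\mu\|s^{k-1}\|^2\leq2\Delta_k,\qquad\mu\|b^k-b^{k-1}\|^2\leq2c^2\Delta_k,\qquad\mu\|b^k\|^2\leq2c^2f_k ,
\]
the last bound holding also for $k=0$. In particular, $\mu\|Ss\|_A^2\leq2\Gamma$. To estimate $D$, write
\[
\langle b^k,b^k-\theta b^{k-1}\rangle=(1-\theta)\|b^k\|^2+\tfrac\theta2\big(\|b^k\|^2-\|b^{k-1}\|^2+\|b^k-b^{k-1}\|^2\big).
\]
Summing with the increasing weights $A_k$, we get
\[
\mu D\leq c^2\big[2(1-\theta)\Sigma+A_Tf_T+f_0+\Gamma\big].
\]

The last term of \eqref{sum2}, multiplied by $c\mu$, equals $\sum_{k=1}^TA_k\varphi(\alpha_{k-1})\xi_k$. We claim that $\varphi(\alpha_{k-1})\xi_k\leq\alpha_{k-1}\xi_k$. For the constant stepsize this is an equality. For the exact stepsize, $\xi_k<0$ forces $\alpha_{k-1}=0$ and $\xi_k>0$ forces $\alpha_{k-1}=1$, so the claim follows from $\varphi(0)>0$ and $\varphi(1)<1$. Hence this sum is at most
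\[
\sum_{k=1}^TA_k(f_{k-1}-f_k-\Delta_k)\leq f_0-A_Tf_T+\delta\Sigma-\Gamma .
\]

Insert the three bounds into \eqref{sum1}. As $c(1-\theta)=2\delta$, the result is
\[
(1-2Kc^3)A_Tf_T+(1-8Kc^2)\delta\Sigma+(1-Kc-2Kc^3)\Gamma\leq(1+c+2Kc^3)f_0 .
\]
Here $c\leq Kc=1/4$, $8Kc^2\leq1/2$ and $2Kc^3\leq1/32$. Thus $A_Tf_T\leq2f_0$.

\emph{Step 4: stability.} For the constant stepsize, $\beta_j\geq0$ and $\sum_j\beta_j\theta^{-j}=1-\bar\alpha<1$. So the roots in (U1) have modulus less than $\theta$, and $\theta<(1+\delta)^{-1/2}$.

A nonzero initial memory adds to the recursion for $d^k$ a term $a^k=O(r_0)$ that vanishes for $k\geq N$. Then \eqref{uid} and \eqref{sum2} hold with $s-a$ in place of $s$, and the recursion for $z^k$ gains the term $a^k$. Consequently \eqref{zineq}, $\|Ss\|_A^2$ and $(b,Ss)$ change only in terms with index $k\leq N$. All vectors in these terms are $O(r_0)$, uniformly in $f$ and $T$. Hence $A_Tf_T=O(r_0^2)$, and (U2) follows from \eqref{basic}.
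\end{proof}

\begin{remark}
The stationary method of Theorem \ref{acc} has $h$ of order $1/L$ and $1-\sum_j\beta_j$ of order $\kappa^{-1/2}$. For $w=(1/3,1/3,1/3)$ it is \eqref{hb3}.
\end{remark}

For $N=2$, condition \eqref{moment} cannot hold. It is nearly satisfied when almost all the weight is put on the older direction, and this gives an intermediate rate.

\begin{theorem}\label{two}
Let $m=1$, $f\in\F$ and $c=1/30$. Set $\epsilon=c\kappa^{-1/5}$, $\eta=c\kappa^{-3/5}$ and
\[
\beta_1=\epsilon-\eta,\qquad\beta_2=(1-\epsilon)(1-\eta),\qquad h=\frac{c\epsilon(2-\epsilon-\eta)}L .
\]
Then \eqref{stat} satisfies $f_k\leq9(1-\eta/32)^kf_0$ for all $k$ and all $x^0$, and it is $(1-\eta/32)^{1/2}$-stable.
\end{theorem}

\begin{proof}
Scale $f$ so that $L=1$. Put $\theta=1-\eta$, $a=1-\epsilon$ and $t=c\epsilon$. Then
\[
\eta\leq\epsilon\leq c,\qquad\eta^2=t\mu,\qquad t\epsilon^2=c^3\eta .
\]
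Define $p^k=-(s^k+as^{k-1})/h$, $q^k=-(s^k-\theta s^{k-1})/h$ and $u^k=q^k-g^k/(1+a)$. We drop the index $k$, mark the index $k+1$ by a prime, and put $e=g'-g$. From \eqref{stat},
\[
p'=\theta p+g',\qquad q'=-aq+g',\qquad u'=-au+\frac a{1+a}e,\qquad s=-t(\theta p+aq).
\]
Also $\|q\|^2\leq2\|u\|^2+2\|g\|^2$. We combine four estimates.

First, let $E=f+\frac t2(\|p\|^2-\|q\|^2)$. The recursions give
\[
-\langle g',s\rangle=\tfrac t2\big(\|p'\|^2-\|q'\|^2-\theta^2\|p\|^2+a^2\|q\|^2\big),
\]
and \eqref{breg} gives $f\geq f'-\langle g',s\rangle+\frac12\|e\|^2$. Hence
\begin{equation}\label{e1}
E'-E\leq-\tfrac12t\eta\|p\|^2+t\epsilon\|q\|^2-\tfrac12\|e\|^2 .
\end{equation}

Second, convexity gives $\|u'\|^2\leq a\|u\|^2+\|e\|^2/(4\epsilon)$, that is,
\begin{equation}\label{e2}
4t(\|u'\|^2-\|u\|^2)\leq-4t\epsilon\|u\|^2+c\|e\|^2 .
\end{equation}

Third, $\langle g',p'\rangle-\langle g,p\rangle=\|g'\|^2+\theta\langle e,p\rangle-\eta\langle g,p\rangle$. We have
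\[
\|g'\|^2\geq\tfrac12\|g\|^2-\|e\|^2,\qquad\eta\langle g,p\rangle\leq\tfrac14\|g\|^2+\eta^2\|p\|^2,\qquad t\epsilon\|e\|\|p\|\leq\tfrac c2\|e\|^2+\tfrac{c^2}2t\eta\|p\|^2 .
\]
Therefore
\begin{equation}\label{e3}
t\epsilon\big(\langle g',p'\rangle-\langle g,p\rangle\big)\geq\tfrac14t\epsilon\|g\|^2-c\|e\|^2-2c^2t\eta\|p\|^2 .
\end{equation}

Fourth, \eqref{basic} and $\eta\langle x',p\rangle\leq\frac\mu2\|x'\|^2+\frac t2\|p\|^2$ give
\begin{equation}\label{e4}
\langle x',p'\rangle-\langle x,p\rangle=\langle x',g'\rangle-\eta\langle x',p\rangle+\langle s,p\rangle\geq f'-2t\|p\|^2-\tfrac t2\|q\|^2 .
\end{equation}

Now set
\[
V=E+4t\|u\|^2-12t\epsilon\langle g,p\rangle+\tfrac\eta8\big(f-\langle x,p\rangle\big),\qquad W=f+t\|p\|^2+t\|u\|^2 .
\]
Combining \eqref{e1}--\eqref{e4}, we find
\begin{align*}
V'-V\leq{}&-\tfrac\eta8f-\big(\tfrac14-24c^2\big)t\eta\|p\|^2-\big(\tfrac12-13c\big)\|e\|^2\\
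&+t\big(\epsilon+\tfrac\eta{16}\big)\|q\|^2-4t\epsilon\|u\|^2-3t\epsilon\|g\|^2 .
\end{align*}
The second line is at most $-t\epsilon\|u\|^2$. Thus $V'-V\leq-\eta W/8$.

By \eqref{basic},
\[
\tfrac t2\|q\|^2\leq t\|u\|^2+2c^2f,\qquad12t\epsilon|\langle g,p\rangle|\leq6c^2(2f+t\|p\|^2),\qquad\eta|\langle x,p\rangle|\leq f+\tfrac t2\|p\|^2 .
\]
These bounds give $f/2\leq V\leq4W$. Hence $V'\leq(1-\eta/32)V$ and $f_k\leq8(1-\eta/32)^kW_0$.

With empty initial memory, $p^0=q^0=g^0$, so $W_0\leq(1+4c^2)f_0$. This proves the first claim. With arbitrary initial memory, $W_0=O(r_0^2)$, which gives (U2). The roots in (U1) are $\theta$ and $-a$, so (U1) holds as well.
\end{proof}

The next theorem carries both results over to the iteration with the direction $v$.

\begin{theorem}\label{transfer}
If \eqref{stat} is $\varrho$-stable with $\varrho<1$, then it has factor $\varrho$ for any number of objectives.
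\end{theorem}

\begin{proof}
Let $\bar x$ be regular. Let $U$ be the open ball around $\bar x$ with half the radius given by Proposition \ref{proj}. Besides $r_k$ from \eqref{rk}, consider
\[
\nu_k=\sum_{j=1}^N\|(I-\Pi(x^k))s^{k-j}\| .
\]
Fix $T\geq N$. Below, $O(\cdot)$ may depend on $T$, the problem and the method, while $C$ depends only on the method.

Suppose that $x^k\in U$ and that $r_k$ is small. Since $v$ is Lipschitz, $\|x^l-x^k\|=O(r_k)$ for $k\leq l\leq k+T$. Put $\Pi=\Pi(x^k)$, and choose $\lambda\in\varLambda^m$ with $v(x^k)=-\nabla F_\lambda(x^k)$. Then $\nabla F_\lambda(x^l)=O(r_k)$, and Proposition \ref{proj} gives
\begin{equation}\label{frozen}
v(x^l)=-\Pi\nabla F_\lambda(x^l)+O(r_k^2),\qquad k\leq l\leq k+T .
\end{equation}

The restriction of $F_\lambda$ to $x^k+\operatorname{range}\Pi$ belongs to $\F$ and has gradient $\Pi\nabla F_\lambda$. Run the scalar method on this restriction from $x^k$, with initial memory $\Pi s^{k-1},\dots,\Pi s^{k-N}$. By \eqref{frozen}, its first $T$ iterates differ from the actual ones by $O(\nu_k+r_k^2)$. So (U2) gives
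\[
r_{k+T}\leq C\varrho^Tr_k+O(\nu_k+r_k^2).
\]
By \eqref{frozen} again, the vectors $(I-\Pi)s^l$ satisfy the homogeneous recursion with coefficients $\beta_j$, up to errors $O(r_k^2)$. Moreover $\Pi(x^{k+T})-\Pi=O(r_k)$. So (U1) gives
\[
\nu_{k+T}\leq C\varrho^T\nu_k+O(r_k^2).
\]
For a sufficiently large constant $H$, the quantity $e_k=r_k+H\nu_k$ therefore satisfies
\begin{equation}\label{block}
e_{k+T}\leq2C\varrho^Te_k+O(e_k^2)\leq3C\varrho^Te_k
\end{equation}
whenever $x^k\in U$ and $e_k$ is small enough.

Choose $T$ with $3C\varrho^T\leq1/2$. We have $e_0=\|v(x^0)\|$, which is small when $x^0$ is close to $\bar x$. By induction, $e_{jT}\leq2^{-j}e_0$, and the iterates travel a total distance $O(e_0)$, so they remain in $U$. They converge to a point $x^\infty\in U$ with $v(x^\infty)=0$.

Now \eqref{block} applies to every larger $T$ for all sufficiently large $k$. Hence $\limsup_kr_k^{1/k}\leq(3C)^{1/T}\varrho$. Let $T\to\infty$ and use $\|x^k-x^\infty\|\leq\sum_{l>k}r_l$.
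\end{proof}

\section{Optimal convergence rates}

In this section we show that the orders obtained above cannot be improved. It suffices to treat one objective.

\begin{lemma}\label{embed}
If \eqref{stat} has factor $\varrho$ for some number $m$ of objectives, then it has factor $\varrho$ for one objective.
\end{lemma}

\begin{proof}
Let $c_1,\dots,c_m$ be the vertices of a simplex in $\R^{m-1}$ with the origin in its interior. Given $f\in\F$ with minimizer $x^*$, put $F_i(x,t)=f(x)+\frac L2\|t-c_i\|^2$. Then $(x^*,0)$ is a regular Pareto point, and $v(x,0)=(-\nabla f(x),0)$ for all $x$.
\end{proof}

From now on we scale so that $L=1$ and $\mu=1/\kappa$. We put
\[
B(\zeta)=1-\sum_{j=1}^N\beta_j\zeta^j,\qquad\eta=B(1),\qquad\chi_\sigma(z)=(z-1)z^NB(1/z)+h\sigma z^N .
\]
Let $t_k(\sigma)$ denote the iterates of \eqref{stat} on the function $\sigma t^2/2$, started at $t_0=1$. Then $t_k$ is a polynomial in $\sigma$ of degree exactly $k$, and $t_k(0)=1$. The following restrictions come from quadratics and are standard.

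\begin{lemma}\label{quad}
If \eqref{stat} has factor $1-\delta$, then the following statements hold.
\begin{enumerate}
\item[\rm(i)] For $\sigma\in[\mu,1]$, all roots of $\chi_\sigma$ have modulus at most $1-\delta$.
\item[\rm(ii)] The coefficient of $y^j$ in $\chi_\mu(1+y)$ has modulus at most $\binom{N+1}jh\mu\delta^{-j}$. In particular, $|\eta|\leq(2N+1)h/(\kappa\delta)$.
\item[\rm(iii)] $\delta\leq2/(\sqrt\kappa+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\sum_{k\geq0}t_k(\sigma)\zeta^k=\frac{B(\zeta)}{(1-\zeta)B(\zeta)+h\sigma\zeta}.
\]
The numerator and the denominator have no common zero, and the denominator equals $\zeta^{N+1}\chi_\sigma(1/\zeta)$. This proves (i).

If $z_i$ are the roots of $\chi_\mu$, then $\chi_\mu(1+y)=h\mu\prod_i(1+y/(1-z_i))$ and $|1-z_i|\geq\delta$. The coefficient of $y$ is $\eta+Nh\mu$. This proves (ii).

By (i) and Cauchy's estimate, $\max_{[\mu,1]}|t_k|=O(r^k)$ for every $r>1-\delta$. By the extremal property of Chebyshev polynomials, this maximum is at least $((\sqrt\kappa-1)/(\sqrt\kappa+1))^k$. This proves (iii).
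\end{proof}

The remaining restriction comes from cycles. For $N=1$, the planar cycle below is the one in \cite{GTD}.

\begin{lemma}\label{cycle}
Let $\omega=2\pi/J$ with an integer $J\geq3$, and write $B_\omega=B(e^{-\ii\omega})$. Suppose that
\begin{equation}\label{cyc}
\min\big\{-\re(e^{\ii\omega}B_\omega),\ \re B_\omega\big\}>h\mu+\frac{\omega^2|B_\omega|^2}h .
\end{equation}
Then there is $f\in\F$, in at most three variables, on which \eqref{stat} fails to converge from starting points arbitrarily close to the minimizer.
\end{lemma}

\begin{proof}
\emph{Step 1: a planar cycle.} Identify $\R^2$ with $\mathbb C$, and put
\[
G=X+\ii Y=\frac{(1-e^{\ii\omega})B_\omega}h,\qquad Z=\mu+\frac{|G-\mu|^2}{1-\mu}.
\]
From $1\pm\ii\cot(\omega/2)=2/(1-e^{\pm\ii\omega})$ we get
\[
X-Y\cot\frac\omega2=\frac2h\re B_\omega,\qquad X+Y\cot\frac\omega2=-\frac2h\re(e^{\ii\omega}B_\omega).
\]
So \eqref{cyc} gives $X>0$ and, since $\mu\leq1/2$,
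\begin{equation}\label{margin}
X-|Y|\cot\frac\omega2>2\mu+2|G|^2\geq Z .
\end{equation}

Let $\xi^k=e^{\ii k\omega}$ for $k\geq0$. Define $\tilde g^k$ as the gradient that \eqref{stat} requires at step $k$ in order to produce this sequence with empty initial memory. Then $\tilde g^k=G\xi^k$ for $k\geq N$. Put $\tilde a_k=(\xi^k,\tilde g^k,X/2)$, and write $0$ for the zero triple. For $k,l\geq N$ and $\phi=(k-l)\omega$,
\[
I(\tilde a_k,\tilde a_l)=(1-\cos\phi)(X-Z)-Y\sin\phi\geq0,\qquad I(\tilde a_k,0)=I(0,\tilde a_k)=\frac{X-Z}2>0 .
\]
Here we used \eqref{margin} and the bound $|\sin\phi|\leq(1-\cos\phi)\cot(\omega/2)$, which holds for multiples $\phi$ of $2\pi/J$.

\emph{Step 2: the first $N$ steps.} The polynomials $t_k$ have different degrees. So we can choose $\sigma\in(\mu,1)$ for which the numbers $t_k=t_k(\sigma)$ are distinct and nonzero. If they do not converge, the function $\sigma t^2/2$ proves the lemma. Otherwise their limit is $0$ by \eqref{stat}, and hence
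\[
\inf\{|t_k-t_l|:k<N,\ l\neq k\}>0 .
\]
For $H>0$ define triples in three variables by
\[
a_k=\Big((\xi^k,Ht_k),\ (\tilde g^k,\sigma Ht_k),\ \tfrac12X+\tfrac12\sigma H^2t_k^2\Big).
\]
Then
\[
I(a_k,a_l)=I(\tilde a_k,\tilde a_l)+\frac{(\sigma-\mu)(1-\sigma)}{2(1-\mu)}H^2(t_k-t_l)^2 .
\]
The same formula holds for pairs containing the zero triple, with $t=0$ for that triple. The planar triples form a finite set. So for large $H$ all $I(a_k,a_l)$ are nonnegative, and all $I(a_k,0)$ and $I(0,a_k)$ exceed one positive constant.

\emph{Step 3: small scales.} For $a=(x,g,f)$ write $\varepsilon a=(\varepsilon x,\varepsilon g,\varepsilon^2f)$, so that $I(\varepsilon a,\varepsilon a')=\varepsilon^2I(a,a')$. The family $\{a_k\}$ is bounded. By continuity, there is $\varepsilon_0\in(0,1)$ such that $I(a_k,\varepsilon a_l)\geq0$ and $I(\varepsilon a_l,a_k)\geq0$ for all $k,l$ and all $\varepsilon\in[0,\varepsilon_0]$.

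Thus Proposition \ref{interp} applies to $\{0\}\cup\{\varepsilon_0^ja_k:j,k\geq0\}$. The resulting function has minimizer $0$. Started at $\varepsilon_0^j(\xi^0,H)$, the method generates the points $\varepsilon_0^j(\xi^k,Ht_k)$, which do not converge.
\end{proof}

We will use the fact that each interval $[a/2,a]$ with $0<a\leq1$ contains a number $2\pi/J$ with $J\geq3$.

\begin{theorem}\label{low2}
There is an absolute constant $C$ with the following property. If \eqref{stat} with $N=2$ and any $h>0$, $\beta_1,\beta_2\in\R$ has factor $1-\delta$, then $\delta\leq C\kappa^{-3/5}$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of condition numbers and methods along which $\kappa^3\delta^5\to\infty$. All limits below are taken along this sequence. Since $\delta<1$, we have $\kappa\delta\to\infty$. So Lemma \ref{quad}(ii) gives $\eta=o(h)$.

The roots $z_1,z_2,z_3$ of
\[
\chi_1(z)=z^3-(1+\beta_1-h)z^2+(\beta_1-\beta_2)z+\beta_2
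\]
lie in the open unit disc. Therefore $|\beta_2|<1$, $|\beta_1|<4$ and $h<8$. Also $\chi_1(-1)<0$, which means that
\begin{equation}\label{minus}
B(-1)>h/2 .
\end{equation}
Since the roots are real or occur in conjugate pairs,
\[
0<\prod_{i<j}(1-z_iz_j)=(1+\beta_2)\eta+\beta_2h ,
\]
and hence $\beta_2\geq-o(1)$.

The coefficient of $y^2$ in $\chi_\mu(1+y)$ is $1+\beta_2+\eta+h\mu$, which eventually exceeds $1/2$. Lemma \ref{quad}(ii) then gives $h\geq\kappa\delta^2/6$, and consequently
\[
\frac{|\eta|+h\mu}{h^3}\leq\frac6{\kappa\delta h^2}\leq\frac{216}{\kappa^3\delta^5}\longrightarrow0 .
\]

Choose $\omega=2\pi/J$ in $[h/100,h/50]$. Then $|\eta|+h\mu=o(h\omega^2)$. Using \eqref{minus}, we eventually have
\begin{align*}
-\re(e^{\ii\omega}B_\omega)&=B(-1)\sin^2\frac\omega2-\eta\cos^2\frac\omega2\geq\frac{h\omega^2}{10}-|\eta|,\\
\re B_\omega&=\eta+(1-\cos\omega)\big(1-\eta+\beta_2(1+2\cos\omega)\big)\geq\frac{\omega^2}3-|\eta|,\\
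|B_\omega|&\leq|\eta|+(|\beta_1|+2|\beta_2|)\omega\leq7\omega .
\end{align*}
As $h<8$, the left side of \eqref{cyc} is at least $(\frac1{24}-o(1))h\omega^2$. The right side is at most $(\frac{49}{2500}+o(1))h\omega^2$. So \eqref{cyc} eventually holds, and Lemma \ref{cycle} gives a contradiction.
\end{proof}

\begin{theorem}\label{loww}
Let $w\in\varLambda^N$ satisfy $\sum_j(j-1)^2w_j<1$. There is a constant $C_w$ with the following property. If \eqref{stat} with $\beta_j=\beta w_j$ and any $h>0$, $\beta\in\R$ has factor $1-\delta$, then $\delta\leq C_w/\kappa$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence along which $\kappa\delta\to\infty$. Lemma \ref{quad}(ii) gives $\eta=1-\beta=o(h)$. The roots of $\chi_1$ have sum $1+\beta w_1-h$. Hence $h\leq N+3+|\eta|$, and eventually $h\leq N+4$.

Put $\nu=1-\sum_j(j-1)^2w_j\in(0,1]$. Take a small constant $\tau>0$, and choose $\omega=2\pi/J$ in $[\tau\sqrt h/2,\tau\sqrt h]$. Then $|\eta|+h\mu=o(\omega^2)$. Taylor expansion gives
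\begin{align*}
-\re(e^{\ii\omega}B_\omega)&\geq\sum_jw_j\cos((j-1)\omega)-\cos\omega-|\eta|\geq\frac\nu2\omega^2-O(\omega^4)-o(\omega^2),\\
\re B_\omega&\geq\sum_jw_j(1-\cos j\omega)-|\eta|\geq\frac12\omega^2-O(\omega^4)-o(\omega^2),
\end{align*}
where the constants in $O(\cdot)$ depend only on $N$. Moreover $|B_\omega|\leq N\omega+|\eta|$. So the left side of \eqref{cyc} is at least $(\nu/2-O(\tau^2)-o(1))\omega^2$, and the right side is at most $(N^2\tau^2+o(1))\omega^2$. If $\tau$ is small enough, Lemma \ref{cycle} gives a contradiction.
\end{proof}

We can now answer the question of the introduction. Fix $m\geq1$. Let $\delta_N(\kappa)$ be the supremum of those $\delta$ for which some stationary method with memory $N$ has factor $1-\delta$ for $m$ objectives. Define $\delta_w(\kappa)$ in the same way, with $(\beta_1,\dots,\beta_N)$ restricted to multiples of $w$. The symbol $\asymp$ denotes two-sided bounds with constants independent of $\kappa$ and $m$.

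\begin{theorem}\label{main}
We have
\[
\delta_1(\kappa)\asymp\kappa^{-1},\qquad\delta_2(\kappa)\asymp\kappa^{-3/5},\qquad\delta_N(\kappa)\asymp\kappa^{-1/2}\quad(N\geq3).
\]
For $w\in\varLambda^N$ with $w_1>0$,
\[
\delta_w(\kappa)\asymp\begin{cases}\kappa^{-1/2},&\text{if }\sum_j(j-1)^2w_j\geq1,\\ \kappa^{-1},&\text{otherwise.}\end{cases}
\]
In particular, equal weights give the order $\kappa^{-1}$ for $N\leq2$ and the order $\kappa^{-1/2}$ for $N\geq3$. For $m=1$, all these orders are attained from every starting point.
\end{theorem}

\begin{proof}
Theorem \ref{transfer} shows that the orders are attained. Apply it to gradient descent, to the method of Theorem \ref{two}, and to the method of Theorem \ref{acc}, using equal weights for $\delta_N$ with $N\geq3$. The reverse bounds follow from Lemma \ref{embed} together with Theorem \ref{loww}, Theorem \ref{low2} and Lemma \ref{quad}(iii).
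\end{proof}

\begin{remark}
Condition \eqref{moment} has a formal interpretation in terms of known methods. As its momentum parameter tends to one, Nesterov's recursion becomes $s^k=s^{k-1}-(2g^k-g^{k-1})/L$. Eliminating the old gradients gives an infinite memory with $w_j=2^{-j}$, for which the sum in \eqref{moment} is $3$. The optimized gradient method of \cite{KF} has $3g^k-g^{k-1}$ in the same place. This gives $w_j=2\cdot3^{-j}$, for which the sum is exactly $1$.
\end{remark}

\section{Conclusions}

We have determined the optimal order of convergence of the stationary memory gradient method for every memory length. In the worst case, one past direction gains only a constant factor over steepest descent. Two reduce the number of iterations per digit from order $\kappa$ to order $\kappa^{3/5}$, provided that their weights are tuned to $\kappa$. Three reach the order $\kappa^{1/2}$ with equal weights, and further directions do not improve this order.

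Several questions remain. For $m\geq2$ our convergence result is local and concerns regular Pareto points. Our lower bounds concern constant parameters, so they do not cover adaptive coefficients or line searches. In particular, we have not shown that \eqref{moment} is necessary for the exact stepsize. Finally, the constants in Section 4 were chosen to keep the proofs short, and we have not tested the methods numerically.

\end{document}
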